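# Maximum Lifetime of Energy-Aware Epidemic Routing in Large DTNs with Logarithmic Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, to first order, how many messages a large Delay Tolerant Network (DTN) can deliver on one charge of its batteries. Each message starts at a single source and must meet a deadline with a prescribed probability. Relays pay for transmissions and receptions. They form finitely many classes with independent Poisson contacts along any connected topology, and each class initially has relays that can forward twice. We assume no acknowledgments or coding, and a deadline proportional to the logarithm of the number of copies a message needs. Messages may overlap, provided those in flight together need a vanishing share of the network's energy. We prove that the maximum lifetime over all policies, including centralized ones, is given by a deterministic draining problem. Its reward involves a nonlinear eigenvalue: the fastest rate at which the remaining batteries can spread a message. A preconfigured distributed protocol comes arbitrarily close to this lifetime. For a single class, we characterize the energy parameters under which draining the richest relays first is always optimal, and obtain the lifetime in these cases as an explicit integral. As batteries grow, the answer on any connected topology reduces to a Perron root and a linear program.

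**Index Terms**—DTN, Network Lifetime, Energy-Aware Forwarding, Controlled Branching Processes.

## I. Introduction

In a DTN, mobile relays copy a message to one another until one of them meets the destination. Every copy uses battery energy, which harms later messages in two ways. Fewer copies remain affordable, and those copies take longer to make, because depleted relays spread messages slowly. The operator therefore needs to know how many messages can be delivered on time, and which forwarding policy delivers that many.

Most of the theory of DTN forwarding concerns one message. Epidemic Routing [2] copies it at every opportunity, and Spray and Wait [3] distributes a fixed number of copies. Neglia and Zhang [4], Altman *et al.* [5] and Singh *et al.* [6] derive optimal threshold policies for aggregate energy costs, and Basilico *et al.* [7] study two-hop routing with several classes. For streams of messages, Urgaonkar and Neely [8] find the minimum average power without deadlines, and Chang and Tassiulas [9] maximize the lifetime of static networks.

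The closest work is that of Eshghi *et al.* [1]. They track residual energies in a homogeneous mean-field model, in which one message is seeded to a positive fraction of the nodes. The needs of later messages are represented by a chosen terminal penalty. They test repeated use of their policy numerically, and leave open the optimal policy for successive messages, for overlapping messages, and for inhomogeneous contacts.

We treat these three questions together, in the stochastic network and with one source per message. A single source needs time of order $\ln L$ to create $L$ copies. We study deadlines of this order, so that both speed and energy matter. All results are asymptotic, under the model of §II-A and the scaling (2).

Our first result is a formula for the maximum lifetime, including its leading constant (Theorem 1). The upper bound applies to policies that see the whole relay network, although not the destinations. To our knowledge, no such formula was known even for successive messages in a homogeneous network.

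Our second result is that a distributed protocol approaches this bound (Theorem 2). It rests on a separation of scales. Almost all of the spreading time is spent on a vanishing fraction of the copies, so these can be made as fast as possible regardless of cost. The remaining copies use almost all of the energy but little time, so they can be placed wherever they harm later messages least.

Finally, we evaluate the formula for homogeneous networks with free reception or small batteries (Theorem 3), and for all connected topologies in the limit of large batteries (Theorem 4). In §IV we apply it to the battery parameters of [1], and show that ignoring the receiver's energy can forfeit the entire lifetime.

We borrow several ideas. Optimal growth of controlled branching processes is studied in [10], [11]. Our eigenvector argument is a standard one from nonlinear Perron–Frobenius theory [12], and the associated martingale is classical [13]. Splitting a quota of copies along a binary tree comes from [3].

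## II. System Model

### A. System Dynamics

There are $N$ relays in classes $a=1,\dots,K$, with energies in $\{0,\dots,B\}$. A transmission costs the sender $s\ge1$ units and the receiver $r\ge0$ units, where $r$ and $s$ are integers, and requires that both can pay. A relay with $i$ units has *capacity*
$$k(i)=\max\{0,\lfloor (i-r)/s\rfloor\},$$
the number of transmissions it can afford after a reception.

A *profile* $\mu=(\mu_{a,i})$ lists the fractions of relays of each class and energy. The profile at time $t$ is $\mu(t)$, and the initial profile is $\mu^0$. We take $\mu^0$ rational and $N\mu^0$ integral. We assume that every class initially has a positive fraction of relays with at least $r+2s$ units.

Two relays of classes $a$ and $b$ meet at rate $\beta_{ab}/N$, where $\beta_{ab}=\beta_{ba}\ge0$. The classes are *adjacent* if $\beta_{ab}>0$. We assume that the resulting graph, with loops allowed, is connected and has an edge.

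Messages are released at arbitrary deterministic times $t_1\le t_2\le\cdots$, and message $m$ has the *window* $W_m=[t_m,t_m+T]$. Its source and destination are separate devices whose energy is not counted. They meet each class-$a$ relay at rates $\sigma_a/N$ and $\gamma g_a$ respectively, where $0\le g_a\le1$ and neither $\sigma$ nor $g$ is the zero vector. All contact processes are independent and Poisson.

Messages are copied whole, and several may pass during one contact. A relay that receives $m$ remains *infective* for $m$ until the window closes. It is *live* while it has at least $s$ units. Delivery occurs when a live infective meets the destination. As in [1], this last transmission is not charged.

A *policy* may use the release times, the entire history of the relays and sources, and randomization. It does not observe the contacts of the destinations, so there are no acknowledgments.

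### B. Throughput Constraint and Objective

Let $H_m(t)$ be the sum of the weights $g_a$ over the live infectives for $m$. The probability of delivery is $\mathbb E[1-e^{-X_m}]$, where
$$X_m=\gamma\int_{W_m}H_m(t)\,dt. \tag{1}$$
Fix $p\in(0,1)$ and put $\chi=-\ln(1-p)$.

**Problem (Maximum Lifetime).** Find the largest number $M^*$ such that some policy delivers each of the first $M^*$ messages with probability at least $p$.

By (1), a message needs on the order of $L:=1/(\gamma T)$ copies. Let $Q$ be the largest number of windows containing a common instant. We fix $K,B,r,s,\beta,\sigma,g,\mu^0,p$, and let $\gamma$, $T$ and the release times vary as $N\to\infty$ so that
$$L\to\infty,\qquad \frac{\ln L}{T}\to\theta\in(0,\infty),\qquad \frac{QL}{N}\to0. \tag{2}$$
The last condition allows unboundedly many concurrent messages. For example, (2) holds if $\gamma=\beta_0/N$ as in [1], $T=\theta^{-1}\ln N$ and $Q=o(\ln N)$.

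### C. Spreading Speed and Draining Plans

Let $\mathcal H$ be the cone of arrays $h=(h_{a,k})$, $1\le k\le\lfloor B/s\rfloor$, that are non-negative and non-decreasing in $k$. Set $h_{a,0}=0$. We read $h_{a,k}$ as the worth of a class-$a$ infective with $k$ transmissions left. If it forwards exactly when this raises the total worth, it creates worth at rate
$$(F_\mu h)_{a,k}=\sum_{b,i}\beta_{ab}\,\mu_{b,i}\,\bigl(h_{b,k(i)}+h_{a,k-1}-h_{a,k}\bigr)^+ . \tag{3}$$
For $\mu\ge0$ of total mass at most one, define the *speed*
$$\alpha(\mu)=\inf\{\lambda:\ F_\mu h\le\lambda h\text{ for some strictly positive }h\in\mathcal H\}.$$
Write $\mu'\preceq\mu$ if $\sum_{j\ge i}\mu'_{a,j}\le\sum_{j\ge i}\mu_{a,j}$ for all $a,i$. The following lemma is proved in the Appendix.

**Lemma 1.**

*(a) The speed is continuous, and $\mu'\preceq\mu$ implies $\alpha(\mu')\le\alpha(\mu)$.*

*(b) If $F_\mu h\ge\lambda h$ for a nonzero $h\in\mathcal H$, then $\alpha(\mu)\ge\lambda$.*

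*(c) Some nonzero $h\in\mathcal H$ satisfies $F_\mu h=\alpha(\mu)h$. If $\alpha(\mu)>0$, then $h_{a,k}$ is concave in $k\ge0$, and so $h_{a,1}>0$ for some $a$.*

Define the continuous function
$$\phi(\mu)=\bigl(1-\theta/\alpha(\mu)\bigr)^+,$$
with $\phi=0$ where $\alpha=0$. It is the fraction of a window that remains after $L$ copies have been made at speed $\alpha(\mu)$.

We next describe energy use without reference to time. In a *move* $(a,i,j)$, where $j\ge0$ and $r+js\le i$, a class-$a$ relay with $i$ units receives once and transmits $j$ times. The move is *live* if $i-r-js\ge s$.

A *step* from $\mu$ assigns masses $w_{aij}\ge0$ to moves, with $\sum_jw_{aij}\le\mu_{a,i}$. It must be *balanced*: there are flows $f_{ab}\ge0$, supported on adjacent pairs, such that
$$\sum_b f_{ab}=\sum_{i,j}j\,w_{aij},\qquad \sum_b f_{ba}=\sum_{i,j}w_{aij}\qquad\text{for all }a. \tag{4}$$
The step transfers mass $w_{aij}$ from $(a,i)$ to $(a,i-r-js)$. Its *yield* $y(w)$ is the sum of $g_aw_{aij}$ over live moves.

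A *plan* is a finite sequence of steps $w^1,w^2,\dots$ starting from $\mu^0$. With $\mu^\ell$ denoting the profile after step $\ell$, put
$$C=\sup_{\text{plans}}\ \sum_\ell y(w^\ell)\,\phi(\mu^\ell). \tag{5}$$
By (4), the total mass of a plan's moves equals that of its transmissions, which is at most $B$. In particular, $C\le B$.

## III. Optimal Forwarding Policies

### A. Maximum Lifetime and Structure of the Policies

**Theorem 1.** *In the model of §II-A, under the scaling (2),*
$$M^*=\frac{N\gamma T}{-\ln(1-p)}\,\bigl(C+o(1)\bigr).$$
*Moreover, $C>0$ if and only if $\theta<\alpha(\mu^0)$.*

The constant $C$ does not depend on the release times. Within (2), overlapping and successive messages therefore give the same lifetime to first order.

**Theorem 2.** *Under the same assumptions, let $0<C'<C$. For large $N$, Algorithm 1 of §III-C can be configured to deliver each of the first $\lceil C'N/(\chi L)\rceil$ messages with probability at least $p$. The relays are configured before deployment, and each source knows the serial number of its message. Each source transmits at most once, and every decision uses only the message's header and age and the local states of the two nodes in contact.*

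During its main spreading phase, the protocol forwards until a threshold age, and only if
$$h_{b,k(i)}>h_{a,k}-h_{a,k-1}. \tag{6}$$
Here $h$ is an eigenvector from Lemma 1, the sender has class $a$ and may transmit $k$ more times, and the receiver has class $b$ and $i$ uncommitted units. This is a threshold on the receiver's energy. By concavity, richer senders are less selective. The ordering of thresholds in [1] relies on an assumed convex penalty, whereas here the required concavity is derived.

Now let $K=1$, $\beta_{11}=\beta$ and $g_1=1$. Write $G_k=\sum_{i\ge r+ks}\mu_i$ for the fraction of relays with capacity at least $k$. *Richest-first draining* repeatedly takes $r+s$ units from the currently richest relays, until none has $r+2s$ units. Let $\mu^{(x)}$ be the profile after a cumulative mass $x$ has been charged, and let $\bar x$ be the final value of $x$.

**Theorem 3.** *In a homogeneous network, $\alpha(\mu)=0$ if $G_2=0$. Otherwise*
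$$\alpha(\mu)=\beta G_1\frac{1-z}{z},\qquad\text{where } z\in(0,1)\text{ solves }\sum_{k\ge1}G_kz^k=G_1. \tag{7}$$
*If $r=0$ or $B<r+3s$, then for all admissible $\mu^0$ and all $\theta$,*
$$C=\int_0^{\bar x}\Bigl(1-\frac{\theta}{\alpha(\mu^{(x)})}\Bigr)^+dx. \tag{8}$$
*If $r>0$ and $B\ge r+3s$, then $C$ exceeds this integral for some $\mu^0$ and $\theta$.*

For general $K$, let $E_a=\sum_i i\mu^0_{a,i}$, and let $\rho$ be the Perron root of the matrix $\bigl(\beta_{ab}\sum_i\mu^0_{b,i}\bigr)$. Define
$$\Lambda=\max\Bigl\{\sum_{a,b}g_bf_{ab}:\ r\sum_bf_{ba}+s\sum_bf_{ab}\le E_a\text{ for all }a\Bigr\},$$
where the maximum is over flows $f\ge0$ supported on adjacent pairs.

**Theorem 4.** *Suppose no battery is initially empty. Let $C_n$ be the constant (5) when $B$ and all initial energies are multiplied by $n$. Then*
$$\lim_{n\to\infty}C_n/n=(1-\theta/\rho)^+\Lambda .$$

In the proofs, $c$ denotes positive constants that do not depend on $N$, the message or the policy. The *drift* of a jump process is the density of its compensator.

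### B. Proof of Theorem 1

The lower bound on $M^*$ follows from Theorem 2. For the upper bound, we first show that no policy beats the speed $\alpha$. We then turn each sample path into a plan.

Fix $\delta\in(0,1/2)$. Call message $m$ *fast* if, for some $t\in[0,T]$,
$$H_m(t_m+t)>L^{\delta}\exp\bigl((\alpha(\mu(t_m))+\delta)\,t\bigr).$$

**Lemma 2.** *Under any policy, each message is fast with probability at most $cL^{-\delta}$.*

*Proof.* By continuity and compactness, there is a finite family of strictly positive $h\in\mathcal H$ such that every profile $\mu$ satisfies $F_\mu h\le(\alpha(\mu)+\delta)h$ for one of them. Condition on the history at $t_m$, choose such an $h$ for $\mu(t_m)$, and put $\lambda=\alpha(\mu(t_m))+\delta$.

Let $U(t)$ be the sum of $h_{a,\lfloor e/s\rfloor}$ over the infectives for $m$ at time $t_m+t$, where $a$ and $e$ are their classes and energies. Then $U(0)=0$ and $H_m(t_m+t)\le cU(t)$.

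Energy spent on other messages cannot raise $U$. A contact between relays therefore raises $U$ by at most the corresponding positive part in (3). These positive parts are non-decreasing in $i$, and energies only fall. The source contributes a bounded drift. Hence the drift of $U$ is at most $\lambda U+c$.

It follows that $e^{-\lambda t}(U(t)+c/\lambda)$ is a non-negative supermartingale with initial value at most $c/\delta$. The maximal inequality gives the claim. ∎

Consider a policy that serves $M$ messages, and fix $\eta\in(0,1)$. Choose $\delta$ so small that:

- profiles within $\ell_1$ distance $2\delta$ have values of $\phi$ within $\eta$;
- for large $N$ and all $\mu$, $\ \Bigl(1-\frac{(1-2\delta)\ln L}{(\alpha(\mu)+\delta)T}\Bigr)^+\le\phi(\mu)+\eta$.

Both are possible by uniform continuity, since $\theta>0$.

**Step 1: One message.** Let $u_m$ be the first time in $W_m$ at which $H_m$ attains its maximum. If $m$ is not fast, then $H_m\le L^{1-\delta}$ up to age $(1-2\delta)\ln L/(\alpha(\mu(t_m))+\delta)$. Thus
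$$X_m\le L^{-\delta}+\bigl(\phi(\mu(t_m))+\eta\bigr)H_m(u_m)/L. \tag{9}$$

**Step 2: Balancing.** The relays that received $m$ by time $u_m$ form a forest, whose edges are the relay transmissions of $m$ up to that time. Its $\kappa_m$ roots received $m$ from the source, so $\mathbb E\kappa_m\le cT$. Let $x_{aj}$ count its class-$a$ vertices with $j$ children. With the edge counts as flows, these numbers satisfy the balance equations up to a total error of $\kappa_m$.

We use Hoffman's bound [14]: for each matrix $A$ there is a constant $c$ such that, whenever $P=\{v:Av\le d\}$ is non-empty, every $v$ lies within $\ell_1$ distance $c\|(Av-d)^+\|_1$ of $P$.

Apply this to the balance equations in unknowns $(x',f')$, together with $0\le x'\le x$ and $f'\ge0$. This system has the solution zero, and $x$ enters only its right-hand side. We obtain a balanced $x'\le x$ with $\|x-x'\|_1\le c\kappa_m$.

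Regard each relay as a divisible mass $1/N$. For message $m$, *select* a fraction $x'_{aj}/x_{aj}$ of each relay counted by $x_{aj}$.

**Step 3: Replaying.** Start again from $\mu^0$ and process the messages in increasing order of $u_m$, breaking ties arbitrarily. For message $m$, each selected portion pays for one reception and $j$ transmissions.

Every charge made up to and including this message was really incurred by time $u_m$. So the replayed energy of each portion is at least the true energy of its relay at $u_m$. All moves are therefore affordable, and the move of a relay that was live at $u_m$ is live.

The replay is thus a plan. If $y_m$ and $\nu^m$ are the yield and resulting profile of the step for $m$, then on every sample path
$$H_m(u_m)\le Ny_m+c\kappa_m,\qquad \sum_m y_m\phi(\nu^m)\le C,\qquad \sum_m y_m\le B. \tag{10}$$

**Step 4: Overlap.** Call $m$ *crowded* if the steps of the messages $m'$ with $u_{m'}\in W_m$ have total mass above $\delta$. Each step is counted for at most $Q$ messages, so at most $QB/\delta$ messages are crowded.

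Let $\nu$ be the replayed profile after all steps with $u_{m'}<t_m$. As in Step 3, $\mu(t_m)\preceq\nu$. If $m$ is not crowded, then $\|\nu-\nu^m\|_1\le2\delta$, and so
$$\phi(\mu(t_m))\le\phi(\nu^m)+\eta. \tag{11}$$

**Step 5: Summation.** Put $X'_m=0$ if $m$ is fast or crowded, and $X'_m=X_m$ otherwise. By (9)–(11),
$$\sum_{m\le M}\mathbb E X'_m\le\frac NL(C+2\eta B)+M\Bigl(L^{-\delta}+\frac{cT}{L}\Bigr).$$
The tangent bound $1-e^{-x}\le p+(1-p)(x-\chi)$ and the delivery requirement give
$$\chi\le\mathbb E X'_m+\frac{\mathbb P(m\text{ is fast or crowded})}{1-p}.$$
Summing over $m$ and using Lemma 2,
$$M\bigl(\chi-cL^{-\delta}-cT/L\bigr)\le\frac NL(C+2\eta B)+cQ .$$
By (2), $T/L\to0$ and $Q=o(N/L)$. Since $\eta$ is arbitrary, the upper bound follows.

If $\theta\ge\alpha(\mu^0)$, then $\phi$ vanishes along every plan, so $C=0$. Otherwise, take a class with $g_a>0$ and a class adjacent to it. Let equal small masses of their relays with at least $r+2s$ units make moves with $j=1$. This step is balanced and has positive value by continuity. ∎

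### C. Proof of Theorem 2

Choose a plan with value above $C'$. Speeds are non-increasing along it, so after deleting a final segment we may assume $\alpha(\mu^\ell)>\theta$ for all $\ell$. Put
$$\lambda_\ell=(1-\eta)\alpha(\mu^\ell),\qquad \psi_\ell=1-2\eta-\theta/\lambda_\ell .$$
Fix $\eta\in(0,1/6)$ so small that all $\psi_\ell>0$ and
$$(1-6\eta)\sum_\ell y(w^\ell)\psi_\ell>C'. \tag{12}$$
A large integer $D$ and then a small $\epsilon\in(0,1/2)$ will be fixed in Lemmas 3 and 4. All estimates are uniform over messages.

**Step 1: Configuration.** Following the mass through the plan divides it into finitely many *itineraries*. An itinerary specifies a class, an initial energy, and a move or a rest at each step.

Form two disjoint *shifts* of relays. Each shift contains $\lfloor(1-\eta)N\omega/2\rfloor$ relays for each itinerary of mass $\omega$. For each shift, step $\ell$ and move with $w^\ell_{aij}>0$, the relays assigned that move form a *pool* of size
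$$\tfrac{1-\eta}{2}Nw^\ell_{aij}-O(1).$$
In each class, the unassigned relays with at least $r+2s$ units form a *reserve pool*. Every pool has size $\Theta(N)$. A member is *free* in a pool if it has neither served in that pool nor been recruited in Phase 2 below.

Divide the messages, in order of release, into groups. Each step of positive yield receives two consecutive groups, for the first and second shifts respectively, each of size
$$M_\ell=\Bigl\lfloor(1-6\eta)\frac{N\,y(w^\ell)\,\psi_\ell}{2\chi L}\Bigr\rfloor .$$
Later messages are ignored. By (12), the groups contain the required number of messages.

**Step 2: Trees.** For each step of positive yield, choose a balanced $\tilde w$ with rational entries and rational flows such that $(1-\eta)w^\ell\le\tilde w\le w^\ell$. This is possible because (4), restricted to a given support, defines a rational cone. Let $q$ be a common denominator of these entries and flows.

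Take a set $V$ with $q\tilde w_{aij}$ vertices labelled $(a,i,j)$. By (4), we can give every vertex a parent in an adjacent class so that each vertex labelled $(a,i,j)$ has $j$ children. Cycles are allowed here.

A *block* has vertex set $V\times\{1,\dots,D\}$, and for $d>1$ the parent of $(v,d)$ is $(\mathrm{parent}(v),d-1)$. It is a forest with $|V|$ roots. The weights $g_a$ of its vertices with live labels sum to $Dq\,y(\tilde w)$. The target number of blocks per message is
$$n_\ell=\frac{(1+\eta)\chi L}{\psi_\ell\,Dq\,y(\tilde w)}. \tag{13}$$

A node reaches $n$ vertices of prescribed classes through a *feeder* made of reserve vertices. The feeder begins in a class that the node can meet and branches as a balanced binary tree with $n$ leaves. From each leaf it follows a path of classes to a class adjacent to the prescribed one. All its edges join adjacent classes. By connectivity, there is a feeder with at most $(K+2)n$ vertices and depth $\log_2n+O(1)$.

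Trees are *filled* as follows. A relay holding a vertex seeks its children one at a time. For each child, it forwards the message to the first free member of that child's pool that it meets. The header identifies the tree and the vertex.

**Step 3: The protocol.** For step $\ell$, take the eigenvector $h$ of $F_{\mu^\ell}$, scaled so that $h_{a_0,1}=1$ for some class $a_0$. Put $n_0=\lceil L^\epsilon\rceil$ and $\tau_\ell=(1-2\epsilon)\ln L/\lambda_\ell$.

> **Algorithm 1: Forwarding a message assigned to step $\ell$**
>
> **Phase 1 (duration $\eta T$).** The source starts a feeder leading to $n_0$ reserve vertices of class $a_0$. The relays that fill these vertices become *spreaders* with budget 1.
>
> **Phase 2 (duration $\tau_\ell$).** Suppose a class-$a$ spreader with budget $k\ge1$ meets a class-$b$ relay of either shift that has never been recruited. Let $i$ be the energy that this relay's itinerary leaves after step $\ell$. If (6) holds, the spreader forwards and lowers its budget by one. The receiver is *recruited* and becomes a spreader with budget $k(i)$.
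>
> **Phase 3 (duration $\eta T$).** Each spreader of class $a$ and budget $k$ orders $\lfloor n_\ell h_{a,k}/(n_0L^{1-2\epsilon})\rfloor$ blocks. If this number is positive, it starts a feeder leading to their roots. The blocks are filled from the step-$\ell$ pools of the message's shift.
>
> **Phase 4 (until the deadline).** The message is forwarded only to its destination.

Searches are abandoned when their phase ends. A recruited relay still completes the vertices it has already accepted. Within a contact, vertices are handed over before recruitment. No node runs two searches for the same pool at once, so concurrent searches do not obstruct each other. For large $N$, Phase 4 lasts at least $\psi_\ell T$.

We check that all actions are affordable. A reserve relay spends at most $r+2s$. An unrecruited shift relay spends no more than its itinerary prescribes.

Suppose a relay is recruited by a message of step $\ell$. Release times and the durations $\tau_\ell$ are non-decreasing, so no message of a later step has begun Phase 3. The relay has therefore accepted vertices only from steps up to $\ell$, and it accepts no more. After paying for them it has at least $i\ge r+k(i)s$ units. This also covers its transmission in Phase 3, because $h_{a,k}>0$ implies $k\ge1$.

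**Step 4: Growth and supply.** Let $Z(t)$ be the sum of $h_{a,k}$ over a message's spreaders at time $t$ into Phase 2. Put $Y(t)=e^{-\lambda_\ell t}Z(t)/n_0$, and let $Y_m=Y(\tau_\ell)$. Note that $Y(0)\le1$.

Each spreader of positive worth orders $\Theta(L^\epsilon)$ blocks. The message thus orders between $(1-o(1))n_\ell Y_m$ and $n_\ell Y_m$ blocks.

Let $\mathcal G$ be the event that at most $NL^{-\epsilon/2}$ relays are ever recruited, and that at least a fraction $\eta$ of every pool remains free throughout.

**Lemma 3.** *If $D$ is large enough, then for each $\epsilon\in(0,1/2)$ we have $\mathbb P(\mathcal G)\to1$, and $Y_m-Y(0)\to0$ in probability.*

*Proof.* Let $R$ be the number of relays recruited so far by all messages. Classify the unrecruited shift relays by class and by itinerary energy after step $\ell$. Their profile is at most $(1-\eta)\mu^\ell$ in each coordinate, and falls short of it by $O((R+1)/N)$.

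Spreaders of zero worth never recruit, by the eigenvector equation. There are at most $cZ$ other spreaders. Hence $Z$ has bounded jumps, occurring at rate at most $cZ$. By (3) and (6), its drift is $\lambda_\ell Z-\Delta$, where
$$0\le\Delta\le cZ(R+1)/N.$$
Consequently
$$Y(t)=Y(0)+\xi(t)-A(t),\qquad A(t)=\frac1{n_0}\int_0^te^{-\lambda_\ell u}\Delta(u)\,du\ge0,$$
where $\xi$ is a martingale starting at zero. In particular $\mathbb EY(t)\le1$, and
$$\mathbb E\,\xi(\tau_\ell)^2\le\frac c{n_0^2}\int_0^{\tau_\ell}e^{-2\lambda_\ell u}\,\mathbb EZ(u)\,du\le\frac c{n_0}. \tag{14}$$

One message recruits at most $c\int_0^{\tau_\ell}\mathbb EZ=O(L^{1-\epsilon})$ relays in expectation. There are $O(N/L)$ messages, so by Markov's inequality the recruitment bound in $\mathcal G$ fails with probability $O(L^{-\epsilon/2})$.

When that bound holds, $A(\tau_\ell)\le cL^{-\epsilon/2}\int_0^{\tau_\ell}Y$. The right side has expectation $O(L^{-\epsilon/2}\ln L)$. Together with (14), this proves the second claim.

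Next, $Y_m\le1+|\xi(\tau_\ell)|$ holds on every sample path. By (14) and Markov's inequality, with probability tending to one the average of $Y_m$ in each group is at most $1+o(1)$. The demand on the pool of a move is then at most
$$(1+o(1))M_\ell n_\ell Dq\,\tilde w_{aij}\le(1+o(1))\frac{(1-6\eta)(1+\eta)}{2(1-\eta)}Nw^\ell_{aij}.$$
Since $(1-6\eta)(1+\eta)\le(1-3\eta)(1-\eta)^2$, this is at most a fraction $1-3\eta+o(1)$ of the pool. Recruitment removes only $o(N)$ further members.

On the same event, the feeders of Phase 3 use at most $cN/D$ reserve relays, with $c$ independent of $D$ and $\epsilon$. Phase 1 uses $O(NL^{\epsilon-1})=o(N)$. Choose $D$ so that these amount to less than half of the smallest reserve pool. ∎

**Lemma 4.** *Let $\epsilon$ be small enough, and condition on the history when a tree is started. For each of its vertices, the probability that $\mathcal G$ holds and the vertex is not filled within time $\eta T$ is $o(1)$, uniformly.*

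*Proof.* The tree has depth $\epsilon\log_2L+O(1)$, and each vertex has at most $B$ children. For large $N$, a given vertex is therefore filled after at most $2B\epsilon\ln L$ successive searches.

Until a condition defining $\mathcal G$ first fails, each search succeeds at rate at least some $c_0>0$, which is independent of $\epsilon$. The probability in question is thus at most the probability that a Poisson variable of mean $c_0\eta T$ is below $2B\epsilon\ln L$. This tends to zero if $4B\epsilon\theta<c_0\eta$. ∎

**Step 5: Delivery.** Fix a message $m$. Lemma 4 and Markov's inequality, applied to Phase 1, give $Y(0)\to1$ in probability. By Lemma 3, $Y_m\to1$ as well. By (13), the ordered vertices with live labels have total weight $(1+\eta+o(1))\chi L/\psi_\ell$ with probability tending to one.

A relay filling such a vertex stays live unless it serves in a later step or is recruited. We treat these in turn.

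Suppose $m'$ belongs to a later step and the same shift. A whole group of the other shift lies between $m$ and $m'$, and for large $N$ it has more than $Q$ messages. Hence $t_{m'}>t_m+T$, so the relay serves in no later step during $W_m$.

For recruitment, consider the at most $D$ relays that fill the vertex and its ancestors in the block. Each was unrecruited when it accepted its vertex. The first received the message from a feeder relay, which never recruits. So the first recruitment among them requires a contact with a spreader outside this path.

Until $\mathcal G$ fails, there are $O(NL^{-\epsilon/2})$ spreaders in all, including those created in Phase 1. Such a contact therefore occurs during $W_m$, before $\mathcal G$ fails, with probability $O(DTL^{-\epsilon/2})=o(1)$.

The expected ordered weight is $O(L)$. By the last estimate and Lemma 4, the expected weight that is unfilled or recruited on $\mathcal G$ is $o(L)$. Markov's inequality now shows that, with probability $1-o(1)$,
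$$H_m(t)\ge(1+\eta/2)\chi L/\psi_\ell\quad\text{throughout Phase 4}.$$
On this event $X_m\ge(1+\eta/2)\chi$. The probability of delivery is at least $(1-o(1))(1-e^{-(1+\eta/2)\chi})$, which exceeds $p$ for large $N$. ∎

### D. Proof of Theorem 3

If $G_2=0$, then $h_k=k$ gives $F_\mu h=0$, so $\alpha=0$. Otherwise (7) has a unique root $z\in(0,1)$, and we take $h_k=1-z^k$. All its increments are at most $h_1$, so the positive part in (3) can be dropped for every receiver of positive capacity. This gives
$$(F_\mu h)_k=\beta\sum_{j\ge1}G_j(z^{j-1}-z^j)-\beta G_1z^{k-1}(1-z)=\beta G_1\frac{1-z}{z}\,h_k .$$
The definition of $\alpha$ and Lemma 1(b) now give (7). By Lemma 1(a), the speed is a non-decreasing function of the tails $(G_k)$.

Moves with $j=1$ form balanced steps, and they are live when $i\ge r+2s$. Using small steps of this kind on the richest relays gives Riemann sums for the integral in (8). So $C$ is at least that integral.

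For the reverse inequality, it suffices to show that if a plan of total yield $x$ ends at $\mu$, then
$$x\le\bar x\quad\text{and}\quad\alpha(\mu)\le\alpha(\mu^{(x)}). \tag{15}$$
Indeed, the integrand in (8) is non-increasing, so (15) bounds the value of any plan by a lower Riemann sum.

A move with $j$ transmissions from capacity $k$ is live exactly when $j<k$. Balance gives $\sum(j-1)w_{ij}=0$. Therefore
$$y(w)=\sum_{i,j}w_{ij}\bigl(\mathbf 1_{\{j<k(i)\}}+j-1\bigr)=\sum_{i,j}w_{ij}\min\{j,k(i)-1\}. \tag{16}$$

**Case 1: $r=0$.** A move lowers $(k-1)^+$ by at least $\min\{j,k-1\}$. By (16), the sum $\sum_{k\ge2}G_k$ has fallen by at least $x$. Its initial value is $\bar x$, so $x\le\bar x$. Also, no $G_k$ has increased.

Restore $G_1$ to its initial value, which cannot lower the speed. Richest-first draining leaves $G_1$ unchanged and removes exactly $x$ from the other tails, starting at the highest index. It therefore maximizes $\sum_kG_kz^k$ under these constraints, for every $z\in(0,1)$. Hence it gives the smallest root in (7) and the largest speed.

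**Case 2: $B<r+3s$.** All capacities are at most two. The coefficient in (16) is positive only if $k(i)=2$ and $j\ge1$, and then it equals one. Such a move costs at least $r+s$ and leaves capacity below two, so no mass makes two of them.

It follows that $x\le G_2(\mu^0)=\bar x$. Moreover $\mu\preceq\mu'$, where $\mu'$ is obtained from $\mu^0$ by taking $r+s$ units from a mass $x$ of relays of capacity two. All such $\mu'$ have the same $G_2$, and choosing the richest relays maximizes $G_1$. This proves (15).

**Case 3: $r>0$ and $B\ge r+3s$.** Let half the relays have $r+3s$ units and the other half $r+s$. Richest-first draining stops at $\bar x=1/2$, so the integral is at most $1/2$.

Instead, pair a rich relay that transmits twice with a poor relay that only receives. These steps are balanced, both moves are live, and the total yield is one. The speed stays positive until the rich relays run out. Stopping at yield $3/4$ and taking $\theta$ small gives $C>1/2$. ∎

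### E. Proof of Theorem 4

Let $v>0$ be a right Perron vector for $\rho$. Taking $h_{a,k}=v_a$ shows that $\alpha\le\rho$ along every plan. Summing a plan's flows and dividing by $n$ gives a feasible point of the linear program, so the total yield is at most $n\Lambda$. This proves the upper bound.

For the lower bound, let $J=\lceil\sqrt n\rceil$ and $0<\lambda<\rho$. Put $\bar\beta=\max\beta_{ab}$, $z=\bar\beta/(\bar\beta+\lambda)$ and $h_{a,k}=v_a(1-z^k)$. If all capacities are at least $J$, dropping the positive parts in (3) gives
$$(F_\mu h)_{a,k}\ge v_a\bigl(\rho(1-z^J)-\lambda z^k\bigr)\ge\lambda h_{a,k}$$
for large $n$. By Lemma 1(b), the speed is then at least $\lambda$.

Let $f$ attain $\Lambda$. For adjacent $a,b$, form a bundle of moves:

- one class-$a$ move with $J$ transmissions;
- one class-$b$ move with one transmission;
- $J-1$ class-$b$ moves with no transmissions.

This bundle is balanced. Consider the step that uses it with mass $\delta f_{ab}/J$ for each pair $(a,b)$. The step has total mass $O(\delta)$ and costs class $a$ at most $\delta(E_a+o(1))$ units. Its yield is at least $\delta\Lambda$ if all its moves are live.

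Fix $\eta\in(0,1/2)$ and repeat the step $\lfloor(1-2\eta)n/\delta\rfloor$ times, always using relays with at least $2(r+Js)$ units. For large $n$, class $a$ retains total energy at least $\eta nE_a$. No battery exceeds $nB$, so a mass of at least $\eta E_a/(2B)$ in that class is always eligible. The steps are therefore available if $\delta$ is a small enough constant.

All moves are live, and all capacities stay at least $J$. Hence $\liminf C_n/n\ge(1-2\eta)(1-\theta/\lambda)^+\Lambda$. Let $\eta\to0$ and $\lambda\to\rho$. ∎

## IV. Worked Examples

Both examples are homogeneous and use the values $B=5$, $r=1$, $s=2$ from [1]. Since $B<r+3s$, formula (8) applies.

### A. Multiple Message Transmission

The multi-message experiment in [1] starts with fractions $0.33$, $0.33$ and $0.34$ at energies 3, 4 and 5. Along richest-first draining, $G_1=1-x$ and $G_2=0.34-x$. Solving (7) gives
$$\alpha(\mu^{(x)})=\frac\beta2\Bigl(\sqrt{(1-x)(2.36-5x)}-(1-x)\Bigr),\qquad 0\le x\le0.34 .$$
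The initial speed is about $0.268\beta$, so the critical deadline for a single source is about $3.73\ln L/\beta$. For longer deadlines within (2), substituting this speed into (8) gives the lifetime constant.

### B. Advantage over Receiver-Blind Policies

The controls in [1] are *receiver-blind*: they treat alike all non-infective relays with at least $r$ units. Suppose windows are disjoint, a quarter of the relays have 5 units, and the rest have 2.

Then $G_1=G_2=\frac14-x$ and $\alpha(\mu^{(x)})=\frac{\sqrt5-1}{2}\beta(\frac14-x)$. With $u=2\theta/((\sqrt5-1)\beta)$ and $u<1/4$,
$$C=\tfrac14-u+u\ln(4u)>0 .$$
The maximum lifetime is thus of order $N/L$.

In contrast, no receiver-blind policy can serve even the first message from a single source when $N$ is large. Until there are $\sqrt L$ infectives, each receiver has 5 units with conditional probability at most $1/3$. A relay transmission then lowers the total number of transmissions affordable to the infectives by at least $1/3$ in expectation. A source transmission raises it by at most two.

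This total is non-negative, so the expected number of transmissions up to that point is $O(T)$. The number of infectives therefore reaches $\sqrt L$ with probability $O(T/\sqrt L)$. If it does not, then $X_1\le L^{-1/2}$. The probability of delivery tends to zero.

## V. Future Research

Our results are first-order statements under (2). They do not solve the mean-field problem of [1] with a fixed horizon and several messages, and we have not estimated the rate of convergence in Theorem 1. Bursts in which a constant fraction of all messages is in flight at once are also not covered. Outside the cases of Theorems 3 and 4, the complexity of evaluating (5) is open. Finally, acknowledgments, coding and the energy spent on discovering neighbours may each change the lifetime, and each would need a new upper bound.

## Appendix: Proof of Lemma 1

(a) The positive parts in (3) are non-negative and non-decreasing in $i$, which gives monotonicity. Since $F_\mu$ is linear in $\mu$, we also have $\alpha(t\mu)=t\alpha(\mu)$ for $0<t\le1$.

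If $F_\mu h\le\lambda h$ with $h$ strictly positive, then $F_{\mu'}h\le(\lambda+\epsilon)h$ for all $\mu'$ near $\mu$. So $\alpha$ is upper semicontinuous. Every $\mu'$ near $\mu$ also satisfies $\mu'\ge(1-\epsilon)\mu$ in each coordinate. Hence $\alpha(\mu')\ge(1-\epsilon)\alpha(\mu)$, and $\alpha$ is lower semicontinuous.

(b) Fix $c>\max\beta_{ab}$ and let $\Gamma h=F_\mu h+ch$. Then
$$(\Gamma h)_{a,k}=\sum_{b,i}\beta_{ab}\mu_{b,i}\max\{h_{b,k(i)}+h_{a,k-1},\,h_{a,k}\}+\Bigl(c-\sum_{b,i}\beta_{ab}\mu_{b,i}\Bigr)h_{a,k}.$$
This shows that $\Gamma$ preserves the coordinatewise order and maps $\mathcal H$ into itself.

Suppose $F_\mu h'\le\lambda'h'$ with $h'\in\mathcal H$ strictly positive. Scale $h$ so that $h\le h'$, with equality in some coordinate. In that coordinate,
$$(\lambda+c)h\le\Gamma h\le\Gamma h'\le(\lambda'+c)h',$$
so $\lambda\le\lambda'$. Taking the infimum over $\lambda'$ proves the claim.

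(c) For $\delta>0$, apply Brouwer's fixed point theorem to
$$h\mapsto\frac{\Gamma h+\delta\mathbf 1}{\|\Gamma h+\delta\mathbf 1\|_1}$$
on the compact convex set $\{h\in\mathcal H:\|h\|_1=1\}$. A fixed point is strictly positive and satisfies $F_\mu h+\delta\mathbf 1=\lambda_\delta h$. Thus $\lambda_\delta\ge\alpha(\mu)$, and $\lambda_\delta$ stays bounded as $\delta\to0$. A subsequential limit gives a nonzero $h$ with $F_\mu h=\lambda h$ and $\lambda\ge\alpha(\mu)$. Part (b) forces equality.

Finally, suppose $\alpha(\mu)>0$, fix $a$, and write $d_k=h_{a,k}-h_{a,k-1}$. By (3), $\alpha(\mu)h_{a,k}=\Psi(d_k)$ for a non-increasing function $\Psi$ that does not depend on $k$. If $d_{k+1}>d_k$, this gives $h_{a,k+1}\le h_{a,k}$, contradicting $d_{k+1}>0$. So the increments are non-increasing. ∎
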